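# On the Critical Perturbation Period of Regularised Under-tuned Super-Twisting Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A super-twisting loop with gains $k_1,k_2$ and a boundary layer of width $\delta$ is known to settle on a limit cycle under sufficiently fast periodic perturbations. This paper studies the critical period $T^*$ below which a globally asymptotically stable limit cycle exists for perturbations of every shape and size, provided that their mean rate is below $k_2$ in magnitude. For a square-root boundary layer, $T^*=2k_1\sqrt\delta/k_2$ exactly. Let $\kappa=k_1/\sqrt{k_2}\ge1.8$. Then no odd, monotone regularisation of the same width, subject to a mild regularity condition, improves this value by more than a factor $1+1.3/\kappa$. For the saturation layer used in earlier work, $T^*\sqrt{k_2/\delta}$ lies between $3/4$ and $\pi$ and tends to $1+\pi/2$ as $\kappa\to\infty$, so a large proportional gain cannot remove the restriction. The convergence results rest on an exact energy balance over half-turns of arbitrary length, and they allow continuous monotone friction of any steepness. The limits are established by smooth zero-mean counterexamples.

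*Key words:* super-twisting control; boundary layer; periodic perturbations; global stability; performance limitations.

## 1 Introduction

The super-twisting sliding mode controller (STSMC) [1] rejects a perturbation in finite time when its integral gain $k_2$ exceeds the bound $L$ on the perturbation rate and its proportional gain $k_1$ is large enough. Strict Lyapunov functions for this regime were given in [2], and a necessary and sufficient criterion in [3]. Papageorgiou and Edwards [4] considered the *under-tuned* regime $k_2<L$. They replaced the signum function by a saturation of width $\delta$ and used averaging to obtain convergence to a limit cycle for perturbation periods $T<\varepsilon_1$. Experiments on an industrial motor followed in [5]. The gain conditions of [4] involve only the mean perturbation rate. However, the constant $\varepsilon_1$ is unspecified, and the averaging argument allows it to depend on both $L$ and $\delta$.

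Related questions have a long history. For forced oscillators with constant linear damping, bounds on the slope of the restoring force that give an asymptotically stable periodic response were obtained in [6], and optimal bounds in [7]. Global stability in that setting was treated in [8]. These results do not cover the STSMC, whose incremental damping vanishes at infinity and, with the saturation layer, also at the origin. In absolute stability theory, monotonicity is exploited through multipliers [9] and rearrangement inequalities [10], and periodic nonlinearities through delays equal to multiples of the period [11]. Multipliers that certify an equilibrium do not in general certify a periodic response; see the discussion in [12].

The dependence of $\varepsilon_1$ on $L$ matters in practice. Consider the motor model that motivated [4],

$$J\dot\omega=u-T_F(\omega)+d(t),\tag{1}$$

where $\omega$ must follow a periodic reference $\omega_r(t)$, $d$ is a periodic torque, and $T_F$ is a steep, increasing friction characteristic. The rate of $T_F$ is very large at motion reversals and depends on the control itself. A useful guarantee should therefore not involve $L$ at all.

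This paper determines how large $\varepsilon_1$ can be in such a guarantee. With $\kappa\triangleq k_1/\sqrt{k_2}$, and for periodic perturbations whose mean rate is below $k_2$ in magnitude, the following is shown.

- For a square-root boundary layer and any positive gains, a globally asymptotically stable limit cycle exists for every perturbation of period $T$ if and only if $T\le 2k_1\sqrt\delta/k_2$.
- For $\kappa\ge1.8$, no regularisation of width $\delta$ in the class defined in Section 2 improves this period by more than a factor $1+1.3/\kappa$.
- For the saturation layer of [4], $\varepsilon_1$ can be chosen independently of $L$, but it can never exceed $\pi\sqrt{\delta/k_2}$. Its best value is at least $\frac34\sqrt{\delta/k_2}$ for $\kappa\ge1.8$ and tends to $(1+\pi/2)\sqrt{\delta/k_2}$ as $k_1\to\infty$.

The convergence results also cover the state-dependent friction in (1). They share with [10,11] the idea of comparing values of a signal one period apart. The new ingredient is that, during a half-turn of the loop, the largest of these values occupy nested time windows. This leads to an exact energy balance that needs no small parameter.

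Section 2 defines the systems and the critical period. Section 3 proves the convergence results, and Section 4 constructs the counterexamples. Tuning rules are derived in Section 5 and evaluated in Section 6. Section 7 concludes.

## 2 Preliminaries

The closed loop under study is

$$\dot x_1=-k_1\psi(x_1)-\Phi(t,x_1)+x_2,\qquad \dot x_2=-k_2\phi(x_1)+q(t),\tag{2}$$

where $k_1,k_2>0$, $q$ is the perturbation rate and $\Phi$ is an optional friction term.

A *regularisation of width $\delta$* is a pair of continuous, odd, nondecreasing functions $\psi,\phi$ such that $\psi(x)=\sqrt x$ and $\phi(x)=1$ for $x\ge\delta$, and

$$|\phi(x)-\phi(x')|\le C_0\big(|x-x'|+|\psi(x)-\psi(x')|\big)\tag{3}$$

for some constant $C_0$. Condition (3) holds for every Lipschitz $\phi$. With $\operatorname{sat}$ denoting the unit saturation, two cases are singled out:

- the *saturation layer* of [4]: $\ \phi(x)=\operatorname{sat}(x/\delta)$, $\ \psi(x)=|x|^{1/2}\phi(x)$;
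- the *square-root layer*: $\ \psi(x)=|x|^{1/2}\operatorname{sgn}x$, $\ \phi(x)=\operatorname{sat}(\psi(x)/\sqrt\delta)$.

**Assumption 1.** The functions $q$ and $\Phi$ are continuous and $T$-periodic in $t$, $\Phi$ is nondecreasing in $x_1$, and $\big|\frac1T\int_0^Tq\,dt\big|<k_2$.

No bound on the size of $q$ or $\Phi$ is imposed. Solutions exist for all future times, since $x_2$ grows at most linearly and $\frac{d}{dt}|x_1|\le|x_2|+|\Phi(t,0)|$. For two solutions, monotonicity and (3) allow Gronwall's inequality to be applied to $|\Delta x_2|+(C_0k_2/k_1)|\Delta x_1|$. Solutions are therefore unique in forward time and depend continuously on the initial state.

The loop is called *entrained* if it has a globally asymptotically stable $T$-periodic solution. The *critical period* $T^*$ is the supremum of all $\varepsilon\ge0$ such that the loop is entrained whenever $T<\varepsilon$ and Assumption 1 holds.

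Set $x_1=\delta x$ and $x_2=\sqrt{k_2\delta}\,w$, and measure time in units of $\sqrt{\delta/k_2}$. Keeping the names of the rescaled functions gives

$$\dot x=-\kappa\psi(x)-\Phi(t,x)+w,\qquad \dot w=-\phi(x)+q(t).\tag{4}$$

The layer now has width $1$, the mean of $q$ lies in $(-1,1)$, and the period is

$$\tau\triangleq T\sqrt{k_2/\delta}.$$

The proofs in Sections 3 and 4 use (4). Throughout, $\tau_0\triangleq1+\pi/2$.

## 3 Closed-loop system analysis

The analysis first produces a periodic solution and then shows that deviations from it lose energy in every half-turn. Let $\Pi$ be the period map of (4).

**Proposition 1.** *Under Assumption 1, for every regularisation and $n\ge1$, the map $\mathrm{id}-\Pi^n$ has Brouwer degree $1$ on arbitrarily large rectangles. In particular, a $\tau$-periodic solution exists.*

**Proof.** On $[0,n\tau]$ the change of $w$ is bounded independently of the initial state. Choose $W$ so large that, on this interval, solutions with $w(0)=\pm W$ have $\pm\dot x>0$ whenever $\pm x\le1$. Then choose $R>2$ so large that solutions with $|w(0)|\le W$ have $x\dot x<0$ whenever $|x|\ge R$.

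Consider the rectangle $|x|\le R$, $|w|\le W$. On the side $x=R$ one has $x(n\tau)<x(0)$. On the side $w=W$, if $x(0)\le1$ then $x(n\tau)>x(0)$. If instead $x(0)\ge1$, then $x\ge1$ throughout, so $w(n\tau)<w(0)$. The other sides are symmetric.

At every boundary point, one component of $\mathrm{id}-\Pi^n$ thus has the same strict sign as the corresponding component of $(x-2w/W,\,w)$. The linear homotopy between these maps has no boundary zeros, and the second map has degree $1$. ∎

Fix a $\tau$-periodic solution $(x^*,w^*)$. The deviation $z=(\xi,\eta)\triangleq(x-x^*,w-w^*)$ satisfies

$$\dot\xi=\eta-F(t,\xi),\qquad\dot\eta=-G(t,\xi),\tag{5}$$

where

$$F\triangleq\kappa[\psi(x^*+\xi)-\psi(x^*)]+\Phi(t,x^*+\xi)-\Phi(t,x^*),\qquad G\triangleq\phi(x^*+\xi)-\phi(x^*).$$

Both functions are $\tau$-periodic, nondecreasing in $\xi$ and zero at $\xi=0$. Moreover, $|G|\le2$.

A *half-turn* is an interval $[t_0,t_1]$ with $\xi=0$ at its ends and $\xi\ne0$ inside. Write $v_i\triangleq|\eta(t_i)|$. Forward uniqueness gives $v_0>0$. Reversing the sign of the state preserves all hypotheses, so only half-turns with $\xi>0$ need to be examined. On these, $\eta$ decreases from $v_0$ to $-v_1$.

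While $\xi\ge0\ge\eta$,

$$\tfrac{d}{dt}\big(\tfrac12\eta^2+2\xi\big)=\eta(2-G)-2F\le0.\tag{6}$$

In particular, $v_1^2\le4\max\xi$.

**Proposition 2.** *Let $\psi$ be strictly increasing, and let $\phi$ be strictly increasing on $[-1,1]$. Suppose that a continuous, positive, $\tau$-periodic function $B$ satisfies*

$$B(t_1)v_1^2<B(t_0)v_0^2\tag{7}$$

*on every half-turn. Then the loop is entrained.*

**Proof.** Suppose $\xi\ge0$ on $[t',t]$. Then $\eta\le|\eta(t')|$ there, so $\xi$ cannot rise through a level $X$ with $\min_sF(s,X)>|\eta(t')|$. This minimum is positive for $X>0$ and tends to infinity with $X$. Together with (6) and symmetry, this gives a nondecreasing function $\chi$, with $\chi(0+)=0$, such that

$$|z(t)|\le\chi(|z(t')|)\quad\text{if $\xi$ does not change sign on }[t',t].\tag{8}$$

Stability follows from (7) and (8).

Suppose next that $\xi$ eventually keeps one sign, say $\xi\ge0$. Then $z$ is bounded, $\eta$ decreases to a limit $\eta_\infty$, and $G(t,\xi(t))\to0$ by Barbalat's lemma. The mean of $\phi(x^*)$ lies in $(-1,1)$, so $|x^*|<1$ on some compact interval of positive length. On that interval $G(t,X)>0$ for $X>0$. Hence $\xi\to0$ uniformly on its translates by multiples of $\tau$. Integrating (5) over these translates gives $\eta_\infty=0$, and (8) yields $z\to0$.

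In the remaining case $z$ never vanishes, and $\xi$ has infinitely many zeros, all simple. The values of $B\eta^2$ at these zeros decrease to some $E\ge0$. Suppose $E>0$. By (8), $z$ stays away from the origin. Choose a subsequence of zeros along which the time modulo $\tau$ and the value of $\eta$ converge. The corresponding shifts of $z$ converge to a solution $\bar z$ that starts on $\xi=0$ with $B\eta^2=E$ and stays away from the origin.

By the previous paragraph, $\bar z$ completes a half-turn. It ends at a simple zero with $B\eta^2<E$. By continuous dependence, $z$ also has a zero with $B\eta^2<E$, which is a contradiction. Thus $E=0$, and (8) gives $z\to0$. ∎

Fix a positive half-turn and let $N\triangleq\lceil(t_1-t_0)/\tau\rceil$. The *samples of phase $t$* are the $N-1$ or $N$ points of $(t+\tau\mathbb Z)\cap[t_0,t_1)$. Rank them by decreasing value of $\xi$, with ties won by the earlier point. Denote the ranked values, padded with zeros, by

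$$X_1(t)\ge\dots\ge X_N(t)\ge X_{N+1}(t)=0.$$

Define

$$g_k\triangleq\int_0^\tau G(t,X_k(t))\,dt,\qquad Q_k\triangleq g_1+\dots+g_k.$$

The $g_k$ are nonnegative and nonincreasing. Also $Q_N=v_0+v_1$, so $g_1>0$. The next proposition shows that one time window selects the $k$ highest samples of all phases at once.

**Proposition 3.** *For $1\le k<N$ there is a window $I_k=[\theta_k,\theta_k+k\tau)\subset[t_0,t_1)$ with $\xi(\theta_k)=\xi(\theta_k+k\tau)$ that contains exactly the $k$ highest-ranked samples of every phase.*

**Proof.** On $[t_0,t_1-k\tau]$ let $\Delta_k(t)\triangleq\xi(t+k\tau)-\xi(t)$. This function is positive at the left end and negative at the right end. By periodicity,

$$\dot\Delta_k=\eta(t+k\tau)-\eta(t)-\big[F(t,\xi(t+k\tau))-F(t,\xi(t))\big],\tag{9}$$

which is nonpositive wherever $\Delta_k\ge0$. If $\theta_k$ is the first zero, then $\Delta_k>0$ before $\theta_k$ and $\Delta_k\le0$ after it.

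The case $k=1$ shows that the sampled values of each phase first increase strictly and then do not increase. The $k$ highest-ranked samples therefore form a block $s,\dots,s+(k-1)\tau$. If $s<\theta_k$, then $s+k\tau$ outranks $s$. If $s-\tau\ge\theta_k$, then $s-\tau$ outranks $s+(k-1)\tau$. Both are impossible, so $\theta_k\le s<\theta_k+\tau$. ∎

With $I_N\triangleq[t_0,t_1)$, the windows are nested, and $\eta$ drops by exactly $Q_k$ across $I_k$.

The half-turn will now be compared with a Hill equation. Let $b$ be bounded, measurable and $\tau$-periodic, and let $y_s$ solve

$$\ddot y+b(t)y=0,\qquad y(s)=0,\quad\dot y(s)=1.$$

Put

$$B(s)\triangleq y_s(s+\tau),\qquad Y_s(t)\triangleq y_s(t)+y_s(t-\tau),\qquad r(t,X)\triangleq G(t,X)-b(t)X.$$

**Proposition 4.** *Suppose that $r(t,\cdot)$ is monotone on $[0,\infty)$ for each $t$. Suppose also that $\dot Y_s(t)\ge h$ and $|Y_s(t)|<\tau$ whenever $s<t<s+\tau$. Then*

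$$B(t_0)v_0^2-B(t_1)v_1^2\ \ge\ \sum_{k=1}^Ng_k\int_0^\tau\big[hF(t,X_k)-\tau|r(t,X_k)|\big]\,dt.\tag{10}$$

*The inequality is strict unless $r(t,X_1(t))=0$ almost everywhere.*

**Proof.** Write (5) as $\dot z=A(t)z-p(t,\xi)$, with

$$A=\begin{bmatrix}0&1\\-b&0\end{bmatrix},\qquad p=\begin{bmatrix}F\\r\end{bmatrix}.$$

Let $U(t,s)$ be the transition matrix of $A$ and $M(t)\triangleq U(t+\tau,t)$. The form $[u,u']\triangleq u_1u_2'-u_2u_1'$ is preserved by $U$.

Consider $E\triangleq[Mz,z]$, the classical quadratic invariant of Hill's equation [13]. It equals $B\eta^2$ when $\xi=0$. Since $\dot M=AM-MA$ and $\operatorname{tr}A=0$,

$$\dot E=[(M^{-1}-M)z,\,p].$$

Define the periodic functions $p_k=(\sigma_k,\rho_k)^\top\triangleq p(t,X_k)-p(t,X_{k+1})$. Monotonicity of $F$ gives $\sigma_k\ge0$. By Proposition 3, $p(t,\xi(t))=\sum_k\mathbf 1_{I_k}(t)p_k(t)$. Hence

$$E(t_1)-E(t_0)=\sum_k\int_0^\tau[(M^{-1}-M)Z_k,\,p_k]\,dt,\qquad Z_k(t)\triangleq\sum_{j\in\mathbb Z}(\mathbf 1_{I_k}z)(t+j\tau).\tag{11}$$

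Because $\xi$ takes equal values at the ends of $I_k$, only the second component of $Z_k$ jumps. For $k<N$ it jumps by $Q_k$ at the phase $\theta_k$. For $k=N$ it jumps by $v_0$ at the phase $t_0$ and by $v_1$ at the phase $t_1$. In both cases the jumps form a nonnegative periodic measure $\mu_k$ of mass $Q_k$ per period. With $e_2=(0,1)^\top$,

$$dZ_k=AZ_k\,dt+d\nu_k,\qquad d\nu_k\triangleq e_2\,d\mu_k-\sum_l\min(k,l)\,p_l\,dt.\tag{12}$$

Here $\min(k,l)$ counts the samples in $I_k\cap I_l$. Phases with only $N-1$ samples cause no exception, because $p_N=0$ there.

Apply variation of constants to the periodic function $Z_k$ on $[t-\tau,t]$ and on $[t,t+\tau]$. For almost every $t$,

$$Z_k-MZ_k=\int_{t-\tau}^tU(t,s)\,d\nu_k(s),\qquad M^{-1}Z_k-Z_k=\int_t^{t+\tau}U(t,s)\,d\nu_k(s).$$

Add these equalities and substitute in (11). The second term of $d\nu_k$ contributes $-\sum_{k,l}\min(k,l)\,\Omega_{kl}$, where

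$$\Omega_{kl}\triangleq\int_0^\tau\!\int_{t-\tau}^{t+\tau}[U(t,s)p_l(s),\,p_k(t)]\,ds\,dt.$$

The integrand is invariant under a joint shift of $s$ and $t$ by $\tau$. Either variable may therefore be the one restricted to a period. Furthermore,

$$[U(t,s)p_l(s),\,p_k(t)]=-[U(s,t)p_k(t),\,p_l(s)].$$

Thus $\Omega_{kl}=-\Omega_{lk}$, and this contribution vanishes.

Only the jumps remain. Since $U(t,s)e_2=(y_s(t),\dot y_s(t))^\top$, one obtains the exact balance

$$B(t_0)v_0^2-B(t_1)v_1^2=\sum_k\int_{[0,\tau)}\int_s^{s+\tau}\big(\dot Y_s\sigma_k-Y_s\rho_k\big)\,dt\,d\mu_k(s).\tag{13}$$

The right side is at least $\sum_kQ_k\int_0^\tau(h\sigma_k-\tau|\rho_k|)\,dt$, and strictly larger unless all $\rho_k$ vanish almost everywhere. Finally, $\sum_{k\ge j}\sigma_k=F(t,X_j)$, and monotonicity of $r$ gives $\sum_{k\ge j}|\rho_k|=|r(t,X_j)|$. Substituting $Q_k=\sum_{j\le k}g_j$ yields (10). ∎

For $b=0$ one has $B=\tau$ and $Y_s(t)=2(t-s)-\tau$. Since $g_1>0$, Proposition 4 gives

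$$\tau(v_0^2-v_1^2)>\sum_kg_k\int_0^\tau\Gamma(t,X_k)\,dt,\qquad\Gamma\triangleq2F-\tau G.\tag{14}$$

The first convergence result follows at once.

**Proposition 5.** *In (2), let Assumption 1 hold, let $\psi$ be strictly increasing, and let $\phi$ be strictly increasing on $[-\delta,\delta]$. If $2k_1\psi-Tk_2\phi$ is nondecreasing, the loop is entrained. In particular, the loop with the square-root layer is entrained whenever $T\le2k_1\sqrt\delta/k_2$.*

**Proof.** In scaled variables, $2\kappa\psi-\tau\phi$ is nondecreasing, so $\Gamma(t,X)\ge0$ for $X\ge0$. By (14), $v_1<v_0$ on every half-turn, and Proposition 2 applies. For the scaled square-root layer, $\psi-\phi$ is nondecreasing, so $\tau\le2\kappa$ suffices. ∎

**Remark 1.** The ratio $k_1\psi'/(k_2\phi')$ is the incremental integral time of the controller. Proposition 5 requires the period to be at most twice its infimum. For the saturation layer that infimum is zero, and a nonzero reference $b$ is needed.

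The saturation layer also requires an estimate for large half-turns.

**Proposition 6.** *Fix a phase $t$ with $X_1(t)>0$, and let $K$ be the number of indices with $X_k(t)>X_1(t)/2$. Then $v_1\le4Q_K$.*

**Proof.** The case $K=N$ is immediate. Otherwise put $Q\triangleq Q_K$ and $\gamma\triangleq g_{K+1}\le Q/K$.

Since $\int_{I_K}\eta=\int_{I_K}F\ge0$, one has $\eta(\theta_K)\ge0$. Hence $-\eta\le Q$ at the right end of $I_K$. From there on, $-\eta$ grows by at most $\gamma$ on any interval of length $\tau$. If no sample of phase $t$ after $I_K$ has $-\eta\ge Q+\gamma$, then $v_1\le Q+2\gamma\le3Q$.

Otherwise let $s$ be the first such sample, so that $-\eta(s)\le Q+2\gamma$. After $\theta_1$ the bracket in (9), with $k=1$, is nonpositive. Integrating (9) gives, for $\theta_1\le u\le t_1-\tau$,

$$\xi(u)-\xi(u+\tau)\le\int_{\theta_1}^{\theta_1+\tau}\eta-\int_u^{u+\tau}\eta\le\tau\big[\eta(\theta_1)-\eta(u+\tau)\big].$$

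The first sample after $I_K$ has value at most $X_1/2$. It is reached from the highest sample in at most $K$ steps, each of which loses at most $\tau(Q+\gamma)$. Therefore

$$\xi(s)\le X_1/2\le K\tau(Q+\gamma).$$

After $s$ one has $\dot\xi\le-(Q+\gamma)$, so $t_1-s\le K\tau$. It follows that $v_1\le Q+(K+2)\gamma\le4Q$. ∎

**Proposition 7.** *Under Assumption 1, the loop with the saturation layer is entrained in each of the following cases:*

$$\text{(a)}\quad\frac1\tau\ge\frac1{\tau_0}+\frac{10}\kappa;\qquad\qquad\text{(b)}\quad\kappa\ge1.8\ \text{ and }\ \tau\le\frac34.$$

**Proof.** In both cases $\tau<\tau_0$. Let $\mathcal S\triangleq\{t:|x^*(t)|<1/4\}$, let $\ell$ be its measure per period, and take $b=\mathbf 1_{\mathcal S}$. It will be shown that (7) holds for the corresponding $B$.

*Step 1: the Hill equation.* Write $y(u)=y_s(s+u)$ for $0\le u\le\tau$, so that $\ddot y+y=(1-b)y$. Variation of constants gives $y\ge\sin u$ as long as $y\ge0$, and hence on all of $[0,\tau]$. Thus $y$ is concave and $y\le u$.

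Starting the same formula at $u'=\max(0,u-\pi/2)$ gives

$$\dot y(u)\ge-y(u')\sin(u-u')+\dot y(u')\cos(u-u')\ge m(u)\triangleq\begin{cases}\cos u,&u\le\pi/2,\\ \pi/2-u,&u\ge\pi/2.\end{cases}$$

By time reversal, $-u\le y_s(s-u)\le0$ and $\dot y_s(s-u)\ge m(u)$. The function $m$ is concave, so $m(u)+m(\tau-u)\ge1+m(\tau)$. The conditions on $Y_s$ in Proposition 4 therefore hold with $h\triangleq1+m(\tau)>0$.

Moreover, $B(s)=\tau-\int_0^\tau(\tau-u)b(s+u)y(u)\,du$. Consequently

$$\max\{\sin\tau,\ \tau-\ell\tau^2/4\}\le B\le\tau.\tag{15}$$

*Step 2: constants.* Put $\lambda\triangleq h\kappa/\tau$ and $c\triangleq(\tau^3/\sin\tau)^{1/2}$. The constant $c$ increases with $\tau$. In both cases,

$$\lambda\ge4,\qquad\frac{2c^2}\kappa<0.7,\qquad\sqrt{2-\frac{4c}a}-\frac{1.2}a>0.7\quad\text{for }a\ge\lambda-\tfrac14.\tag{16}$$

In case (b), these inequalities follow from $\lambda\ge4.15$ and $c^2<0.62$.

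In case (a), concavity gives $h\ge2(1-\tau/\tau_0)$, so $\lambda\ge20$, while $c<5.61$. For the middle inequality, write $2c^2/\kappa=2\tau^2h/(\lambda\sin\tau)$. The ratio $h/\sin\tau$ is at most $2/\tau$ for $\tau\le\pi/2$ and at most $1$ for $\tau\ge\pi/2$. Hence $2c^2/\kappa\le\tau_0^2/10<0.67$.

Note also that $\tau\le\kappa/2$, since $h\le2$ and $\lambda\ge4$.

*Step 3: the nonlinearities.* Let $X>0$ and $x=x^*+X$. Then

$$F\ge0.85\,\kappa\,\max\{|\phi(x^*)|,|\phi(x)|\}^{1/2}\,G.\tag{17}$$

Indeed, $\psi-\psi\circ\phi$ is nondecreasing, so it suffices to bound the secant slopes of $|u|^{3/2}\operatorname{sgn}u$. After scaling the endpoint of larger modulus to $1$, these slopes equal $(1\pm u^{3/2})/(1\pm u)$ with $0\le u\le1$. They are at least $1-(u-u^{3/2})\ge23/27$.

Outside $\mathcal S$ one has $r=G$, and (17) gives $hF\ge0.425\lambda\tau G$. Since $F>0$, it follows that $hF>\tau|r|$ and $\Gamma\ge0$ there.

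On $\mathcal S$ one has $r=-\max(x-1,0)$, which is monotone in $X$. For $1<x\le(\lambda-\frac18)^2$,

$$\tau|r|<\tau\big(\sqrt x+\tfrac18\big)\big(\sqrt x-\tfrac18\big)\le h\kappa\big(\sqrt x-\tfrac18\big)\le hF.$$

Thus $hF>\tau|r|$ unless $t\in\mathcal S$ and $x>(\lambda-\frac18)^2$.

On $\mathcal S$ one also has

$$\Gamma\ge-0.013\kappa\quad(X\ge0),\qquad\Gamma\ge\kappa(2\sqrt X-1)\quad(X\ge\tfrac54).\tag{18}$$

For the first bound, the maximum in (17) is at least $G/2$, so $\Gamma\ge\kappa(1.2G^{3/2}-G/2)$. For the second, $x\ge1$ gives $F\ge\kappa(\sqrt X-\frac18)$, while $G\le\frac54$.

*Step 4: contraction.* Suppose that a half-turn violates (7), and put $a^2\triangleq\max\xi$. The right side of (10) is then nonpositive. By Step 3, $x^*+X_1>(\lambda-\frac18)^2$ somewhere on $\mathcal S$. In particular, $\ell>0$ and $a\ge\lambda-\frac14$.

By (15) and (6), $0<\tau v_0\le cv_1$ and $v_1\le2a$. Since $c/\tau<2.2$, one has $v_0+v_1\le3.2v_1$. Using (15) again, and then (16),

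$$\tau(v_0^2-v_1^2)\le\tfrac14\ell c^2v_1^2<\tfrac{0.7}4\,\kappa\ell av_1.\tag{19}$$

On the other hand, $\dot\xi\le v_0$. The last sample of any phase up to the maximum of $\xi$ therefore has value at least $a^2-\tau v_0$. If there is no such sample, then $a^2\le\tau v_0$. In either case $X_1(t)\ge a^2-2ca$, and (16) gives

$$\sqrt{2X_1(t)}>0.7a+1.2\qquad\text{for every }t.$$

In particular $X_1/2>5/4$. For $t\in\mathcal S$, (18) and Proposition 6 now yield

$$\sum_kg_k\Gamma(t,X_k)\ge\frac{\kappa v_1}4\big(\sqrt{2X_1}-1\big)-0.013\kappa(v_0+v_1)\ge\frac{\kappa v_1}4\big(\sqrt{2X_1}-1.2\big)>\frac{0.7}4\,\kappa av_1.$$

Since $\Gamma\ge0$ outside $\mathcal S$, integration and (14) contradict (19). Hence (7) holds, and Proposition 2 applies. ∎

## 4 Limits on the admissible period

The counterexamples use a fast component of the perturbation as a dither [14] whose amplitude switches the effective gains of the loop. A second periodic solution is then detected by a fixed-point index count of the kind introduced in [15].

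In this section $\Phi=0$. For $\alpha>0$ define the *mode*

$$A_\alpha\triangleq\begin{bmatrix}-\kappa\psi(\alpha)/\alpha&1\\-\phi(\alpha)/\alpha&0\end{bmatrix}.$$

**Proposition 8.** *Let $\alpha(t)>0$ be a $\tau$-periodic step function, and let $M$ be the monodromy matrix of $\dot z=A_{\alpha(t)}z$. If $\det(I+M)<0$, then there is a $\tau$-periodic trigonometric polynomial $q$ of zero mean for which (4) has two distinct $2\tau$-periodic solutions.*

**Proof.** Let $\Lambda$ be the triangular wave of period $1$ and range $[-1,1]$. Using Fejér means, choose uniformly bounded $\tau$-periodic trigonometric polynomials $\zeta_n$ such that $\zeta_n-\alpha(t)\Lambda(nt/\tau)\to0$ in $L^1(0,\tau)$. For $q=\ddot\zeta_n$, the variables $z=(x-\zeta_n,\,w-\dot\zeta_n)$ satisfy

$$\dot z_1=-\kappa\psi(z_1+\zeta_n)+z_2,\qquad\dot z_2=-\phi(z_1+\zeta_n).$$

Solutions from a bounded set are uniformly bounded and uniformly Lipschitz on $[0,2\tau]$. The values of $\Lambda$ are uniformly distributed, so every uniform limit as $n\to\infty$ solves

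$$\dot z_1=z_2-\frac\kappa{2\alpha}\int_{-\alpha}^{\alpha}\psi(z_1+u)\,du,\qquad\dot z_2=-\frac1{2\alpha}\int_{-\alpha}^{\alpha}\phi(z_1+u)\,du.\tag{20}$$

This system is $C^1$ in $z$ and has unique solutions. By the Arzelà–Ascoli theorem, the time-$2\tau$ maps converge, uniformly on compact sets, to the time-$2\tau$ map $P$ of (20).

By oddness, the origin is an equilibrium of (20), with linearisation $A_{\alpha(t)}$. Since $\det M>0$, the hypothesis gives $\operatorname{tr}M<0$. Hence $\det(I-M)>0$ and $\det(I-M^2)<0$, so $\mathrm{id}-P$ has degree $-1$ on a small disc.

For large $n$, the same holds for $\mathrm{id}-\Pi^2$ on a translate of that disc. By Proposition 1, the degree is $+1$ on a rectangle containing this translate. Therefore $\Pi^2$ has one fixed point inside the disc and another outside it. ∎

Two distinct $2\tau$-periodic solutions cannot converge to the same solution, so such a loop is not entrained.

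**Proposition 9.** *Let $k_1,k_2,\delta>0$. In each of the following cases there is a $T$-periodic trigonometric polynomial $q$ of zero mean for which (2), with $\Phi=0$, has two distinct $2T$-periodic solutions:*

1. *the square-root layer, with $\tau>2\kappa$;*
2. *the saturation layer, with $\tau>\pi$ or $\tau\ge\tau_0+\kappa^{-1}\ln(1+\kappa)$;*
3. *any regularisation of width $\delta$, with $\tau\ge2\max(\kappa,2)+2.2$.*

**Proof.** The condition $\det(I+M)<0$ is open, so limits of modes may be used. Every regularisation has

$$A_1=\begin{bmatrix}-\kappa&1\\-1&0\end{bmatrix},\qquad A_\infty\triangleq\lim_{\alpha\to\infty}A_\alpha=\begin{bmatrix}0&1\\0&0\end{bmatrix}.$$

If $A_\infty$ acts for a time $s$ and the rest of the period has transition matrix $V$, then

$$\det(I+M)=\det(I+V)+sV_{21}.\tag{21}$$

*Case 1.* Apply $A_\alpha$ for a time $u\sqrt\alpha$. Letting first $\alpha\to0$ and then $u\to\infty$ gives

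$$V\to\begin{bmatrix}0&0\\-1/\kappa&1\end{bmatrix},\qquad s\to\tau.$$

Thus (21) tends to $2-\tau/\kappa<0$.

*Case 2.* Here $A_0\triangleq\lim_{\alpha\to0}A_\alpha$ generates clockwise rotation at unit speed. Applying it for a time $u$ makes (21) equal to $2+2\cos u-(\tau-u)\sin u$. If $\tau>\pi$, this is negative for $u$ slightly below $\pi$.

For the second range, start from $z=(0,1)$ and apply $A_\infty$ for a time $s\ge1$, reaching $(s,1)$. Next apply $A_0$ for a time $\pi/2$, reaching $(1,-s)$. Finally apply $A_1$ until $z_1=0$. During this last stage $z_2$ decreases and $\dot z_1\le-\kappa z_1-1$. Its duration $u(s)$ is therefore continuous in $s$ and at most $\kappa^{-1}\ln(1+\kappa)$.

The resulting $M$ has an eigenvalue below $-1$ and $0<\det M<1$, so $\det(I+M)<0$. The total duration $s+\pi/2+u(s)$ covers the stated range.

*Case 3.* Take $V=\exp A_1$ and $s=\tau-1$. Put $\beta=\kappa^2/4$ and use the entire functions

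$$C(y)\triangleq\cosh\sqrt y,\qquad S(y)\triangleq\frac{\sinh\sqrt y}{\sqrt y}=\prod_{j\ge1}\Big(1+\frac y{\pi^2j^2}\Big).$$

Equation (21) becomes

$$e^{\kappa/2}\det(I+M)=2C(\beta)+2C(\beta-1)-(\tau-1)S(\beta-1).$$

Since $C'=S/2$ and $S$ increases on $[-1,\infty)$, one has $2C(\beta)\le2C(\beta-1)+S(\beta)$. The product formula gives

$$\frac{S(\beta)}{S(\beta-1)}\le\frac{S(0)}{S(-1)}=\frac1{\sin1}<1.2.$$

Finally, the inequalities $u\coth u\le\sqrt{1+u^2}$ for $u>0$ and $u\cot u\le1$ for $0<u\le1$ give $C(\beta-1)/S(\beta-1)\le\max(\kappa/2,1)$. Hence $\det(I+M)<0$ whenever $\tau-1\ge2\max(\kappa,2)+1.2$. ∎

Propositions 5, 7 and 9 combine into the main result of the paper.

**Proposition 10.** *Let $k_1,k_2,\delta>0$ and $\kappa=k_1/\sqrt{k_2}$.*

*(i) The loop with the square-root layer is entrained for all $q,\Phi$ satisfying Assumption 1 if and only if*

$$T\le T^*=\frac{2k_1\sqrt\delta}{k_2}.$$

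*(ii) If $\kappa\ge1.8$, every regularisation of width $\delta$ satisfies*

$$T^*\le\Big(1+\frac{1.3}\kappa\Big)\frac{2k_1\sqrt\delta}{k_2}.$$

*(iii) The saturation layer satisfies*

$$\Big(\frac1{\tau_0}+\frac{10}\kappa\Big)^{-1}\le T^*\sqrt{\frac{k_2}\delta}\le\min\Big\{\pi,\ \tau_0+\frac{\ln(1+\kappa)}\kappa\Big\}.$$

*In particular, $T^*\sqrt{k_2/\delta}\to1+\pi/2$ as $\kappa\to\infty$. For $\kappa\ge1.8$ one also has $T^*\sqrt{k_2/\delta}\ge3/4$.*

**Remark 2.** For $\kappa\ge1.8$, the counterexamples meet the gain conditions of [4, Proposition 2]. At fixed $\tau$, their rate bound does not depend on $\delta$. Taking $\tau=4$ gives a constant $L_0(k_1,k_2)$ such that, for every $L\ge L_0$ and every $\delta>0$, any $\varepsilon_1$ that guarantees convergence to a unique limit cycle for all $|q|\le L$ obeys $\varepsilon_1\le4\sqrt{\delta/k_2}$. The statement of [4] therefore cannot be made uniform as $\delta\to0$, even if $\varepsilon_1$ is allowed to depend on $L$.

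## 5 Tuning guidelines

For a known period $T$, Proposition 10 shows that the smallest width of the square-root layer that guarantees entrainment is

$$\delta_{\min}=\Big(\frac{k_2T}{2k_1}\Big)^2.\tag{22}$$

This width can be made arbitrarily small by increasing $k_1$. The saturation layer needs $\delta\ge k_2T^2/\pi^2$ for every $k_1$, and $\delta\ge\frac{16}9k_2T^2$ suffices when $\kappa\ge1.8$.

An accuracy bound for the square-root layer follows directly. Let $\Phi=0$ and $q=\dot d$, where $d$ is $T$-periodic with peak-to-peak value $D$. On the limit cycle $\phi(x_1)$ has zero mean. Hence $x_1$ has a zero, and the peak-to-peak value of $x_2$ is at most $D+k_2T/2$. At the extrema of $x_1$ one has $k_1\psi(x_1)=x_2$. Therefore

$$\max|x_1|\le\Big(\frac D{k_1}+\sqrt{\delta_{\min}}\Big)^2.\tag{23}$$

The gains can thus be selected from (23) to meet an accuracy specification, after which (22) fixes the layer. Neither step uses $L$.

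**Remark 3.** In (1), let $\omega_r$ and $d$ be $C^1$ and $T$-periodic, and let $T_F$ be continuous and nondecreasing. With $x_1=\omega-\omega_r$, apply

$$u=J\dot\omega_r-k_1\psi(x_1)-k_2\int_0^t\phi(x_1)\,ds.$$

The closed loop has the form (2), with gains $k_i/J$, rate $q=\dot d/J$ and friction $\Phi=T_F(\omega_r(t)+x_1)/J$. Since (22) depends only on the ratio of the gains, a square-root layer with $\delta\ge\delta_{\min}$ guarantees entrainment for every such friction law. The algebraic loop noted in [4] does not arise.

## 6 Numerical example

The bounds are evaluated for the first tuning in Table 1 of [4], namely $T=2$, $k_1=4.12$ and $k_2=0.43$, so that $\kappa\approx6.28$.

| Regularisation | Width | Conclusion |
|---|---|---|
| Square-root layer | $\delta\ge0.0109$ | Entrained for all $q,\Phi$ satisfying Assumption 1 |
| Any regularisation | $\delta\le0.0078$ | Fails for some smooth zero-mean $q$ |
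| Saturation layer | $\delta\le0.206$ | Fails for some smooth zero-mean $q$ |

To give the same guarantee, the saturation layer must be more than 18 times wider than the square-root layer. No regularisation in the class can reduce the square-root width by as much as 30%. These are worst-case statements, and a particular perturbation may tolerate a thinner layer.

## 7 Conclusions

The small-period condition for regularised under-tuned super-twisting loops was replaced by explicit conditions that are independent of the perturbation size and allow monotone friction. The critical period was found exactly for the square-root layer, which is asymptotically optimal among the regularisations considered as $k_1/\sqrt{k_2}\to\infty$. For the saturation layer, the critical period was determined up to an absolute factor when $k_1\ge1.8\sqrt{k_2}$, together with its exact high-gain limit. Its exact value at finite gain, and the smallest rate bound at which the counterexamples occur, remain open.
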